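# A Poisson comparison approach to the short time expansion of spike train information

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Panzeri and Schultz which expresses the information in a population of spike trains, to second order in the time window, as a rate term and three pair components. The assumption is that firing rates, conditioned on any pattern of other spikes, are bounded by a constant $K$. For $C$ cells and a window $T$ with $KCT\le 1/2$, the error is then at most an absolute constant times $(KCT)^3$.

The proof compares each response distribution with the Poisson process of the same rate. This splits off the first order term exactly, and leaves a relative entropy that is needed only to leading order. No second order response probabilities are computed, no logarithm is expanded in series, and analyticity is not assumed. One argument covers spike times at finite or infinite precision, spike counts, and discrete or continuous stimuli. For finitely many stimuli it is enough to condition on at most two spikes, with an error constant that then depends on the stimulus entropy.

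## 1 Introduction

A population of neurons can signal a stimulus through its firing rates and through the correlations between its spikes. Mutual information allows these contributions to be compared, but in general it depends on the probability of every possible spike pattern.

The situation is simpler when the window of observation contains few spikes. To first order in the window length only the rates matter (Bialek et al., 1991). The second order term was found for spike counts by Panzeri et al. (1999), and for the spike times of a population by Panzeri and Schultz (2001). It has three components, reflecting signal correlation, its interaction with noise correlation, and the stimulus dependence of noise correlation.

The original derivation calculates the probabilities of zero, one and two spikes to second order, substitutes them into Shannon's formula, expands the logarithms and collects powers of the window length. All three kinds of response contribute at second order, and their contributions have to be recombined. The companion derivation through entropies (Schultz and Panzeri, 2001) proceeds in the same way.

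Here we show that this calculation can be avoided. We compare the responses to each stimulus with a Poisson process of the same rate, and do likewise for the responses pooled over stimuli. The information is exactly the first order term plus a difference of the resulting relative entropies. Because the rates match, silence and single spikes drop out of these relative entropies at second order, and the contribution of pairs can be read off directly. The formulae are those of Panzeri and Schultz. Our contribution is the proof, which also gives a uniform error bound for short windows when conditional firing rates are bounded.

Section 2 fixes the notation. Section 3 introduces the correlation functions and states the one estimate required, which is proved in Appendix A. Section 4 states and proves the theorem. Section 5 examines the assumptions, and section 6 discusses related work. Appendix B contains an extension that is not used in the main proof.

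## 2 The information in spike times and spike counts

We observe $C$ cells for a time $T$. A spike is a pair $x=(a,t)$ of a cell and a time. The symbol $\int dx$ means $\sum_a\int_0^T dt$ at infinite precision, and $\sum_a\sum_t\Delta t$ when time is divided into bins of width $\Delta t$. A response is an unordered list $\mathbf x=(x_1,\dots,x_n)$, possibly empty, and sums over responses are written

$$
\int\mathcal D\mathbf x\, f(\mathbf x)=\sum_{n\ge0}\frac1{n!}\int dx_1\cdots dx_n\,f(x_1,\dots,x_n). \tag{1}
$$

Each stimulus $s$ gives a symmetric response density $p_s$ with $\int\mathcal D\mathbf x\,p_s=1$. At finite precision, $p_s(\mathbf x)$ is the probability of the corresponding binary word divided by $\Delta t^{\,n}$, and is zero on lists with a repeated entry.

The stimulus distribution is arbitrary, and $\langle\cdot\rangle$ denotes the average over it. The pooled response density is $p_*=\langle p_s\rangle$, and the information is

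$$
I=\Big\langle\int\mathcal D\mathbf x\;p_s\ln\frac{p_s}{p_*}\Big\rangle . \tag{2}
$$

We work in nats. Division by $\ln2$ gives bits.

Spike counts fit the same notation. Let a spike be just a cell label $a$, let $\int dx$ mean $T\sum_a$, and replace $p_s$ by its average over the $n$ spike times. Labels may now repeat. The count vector $(n_1,\dots,n_C)$ has probability $p_s\,T^n/\prod_a n_a!$, so equation 2 becomes the spike count information. In all three settings $\int dx\,1=CT$, and we treat them together.

## 3 Correlation functions and the matched Poisson process

For any response density $p$, let

$$
\rho(\mathbf x)=\int\mathcal D\mathbf y\;p(\mathbf x,\mathbf y) \tag{3}
$$

be the joint rate of the spikes $\mathbf x$, whatever other spikes accompany them. Thus $\rho(\emptyset)=1$, and for a single spike $r(x)=\rho(x)$ is the firing rate. For any function $h$ that is non-negative, or makes the right side absolutely convergent,

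$$
\int\mathcal D\mathbf y\;p(\mathbf x,\mathbf y)\sum_i h(y_i)=\int dz\,\rho(\mathbf x,z)\,h(z). \tag{4}
$$

This holds because the $n$ terms of the sum have equal integrals and $n/n!=1/(n-1)!$. It is a form of Campbell's formula (Daley and Vere-Jones, 2003).

Quantities constructed from $p_s$ or $p_*$ carry the same subscript. In particular $\rho_*=\langle\rho_s\rangle$ and $r_*=\langle r_s\rangle$. The noise correlation $\gamma_s$ and the signal correlation $\nu$ are defined by

$$
\begin{aligned}
\rho_s(x,y)&=r_s(x)\,r_s(y)\,[1+\gamma_s(x,y)],\\
\langle r_s(x)\,r_s(y)\rangle&=r_*(x)\,r_*(y)\,[1+\nu(x,y)].
\end{aligned} \tag{5}
$$

These are the definitions of Panzeri and Schultz, including the value $\gamma_s(x,x)=-1$ at finite precision. For spike counts, $r_s$ and $\rho_s$ are replaced by their time averages, which gives their count coefficients $\gamma_{ab}(s)$ and $\nu_{ab}$. Where a vanishing rate leaves a coefficient undefined we set it to zero. A logarithm with a zero prefactor contributes zero.

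We assume that conditional firing rates are bounded: for every stimulus $s$, every pattern $\mathbf x$ (including the empty one) and every spike $z$,

$$
\rho_s(\mathbf x,z)\le K\rho_s(\mathbf x). \tag{6}
$$

At finite precision this says that a further spike in a given bin has conditional probability at most $K\Delta t$. The condition is linear, so it passes to the pooled responses by averaging over stimuli, and to spike counts by averaging over times.

The small parameter is $\lambda=KCT$. None of our results depends on the unit of time, so **we choose the unit for which $K=1$**. Then $\int dx\,1=\lambda$, and all rates are at most 1. Every constant implied by $O(\cdot)$ below is absolute.

The Poisson process matched to $p$ has density

$$
q(\mathbf x)=e^{-m}R(\mathbf x),\qquad R(\mathbf x)=\prod_i r(x_i),\qquad m=\int dx\,r(x), \tag{7}
$$

which integrates to one by equation 1. (It may put several spikes in one bin.) We measure the departure of $p$ from it by

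$$
D(p)=\int\mathcal D\mathbf x\;p\ln\frac pq .
$$

We shall also use the function

$$
\phi(a,b)=a\ln\frac ab-a+b,\qquad\text{which satisfies}\qquad 0\le\phi(a,b)\le\frac{(a-b)^2}{b} \tag{8}
$$

for $a\ge0$ and $b>0$. The two bounds are $\ln z\le z-1$ at $z=b/a$ and at $z=a/b$. We put $\phi(0,0)=0$.

The only estimate needed concerns a single response distribution, and does not involve the stimulus.

**Lemma.** *If $p$ satisfies condition 6 and $\lambda\le1/2$, then*

$$
D(p)=\frac12\int dx\,dy\;\phi\big(\rho(x,y),\,r(x)r(y)\big)+O(\lambda^3). \tag{9}
$$

The proof is in Appendix A.

## 4 Analytical results

**Theorem.** *Suppose that condition 6 holds and that $\lambda=KCT\le1/2$. Then for spike times at any precision, and for spike counts,*

$$
I=I_1+I_{2a}+I_{2b}+I_{2c}+O(\lambda^3). \tag{10}
$$

*Here, with $R_s=r_s(x)r_s(y)$ and $R_*=r_*(x)r_*(y)$,*

$$
I_1=\int dx\,\Big\langle r_s(x)\ln\frac{r_s(x)}{r_*(x)}\Big\rangle, \tag{11}
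$$

$$
I_{2a}=\frac12\int dx\,dy\;R_*\Big[\nu+(1+\nu)\ln\frac1{1+\nu}\Big], \tag{12}
$$

$$
I_{2b}=\frac12\int dx\,dy\;\langle R_s\gamma_s\rangle\ln\frac1{1+\nu}, \tag{13}
$$

$$
I_{2c}=\frac12\int dx\,dy\;\Big\langle R_s(1+\gamma_s)\ln\frac{\langle R_{s'}\rangle\,(1+\gamma_s)}{\langle R_{s'}(1+\gamma_{s'})\rangle}\Big\rangle . \tag{14}
$$

In the notation of Panzeri and Schultz, $I_1$ is $I_tT$ and the other three terms make up $I_{tt}T^2/2$. They are equations 14 and 15 of that paper for spike times, and equations 16 and 17 for spike counts (numbered as in the arXiv version).

**Proof.** Let $q_s$ and $q_*$ be the Poisson densities with rates $r_s$ and $r_*$. Note that $q_*$ is itself Poisson, and is not the average of the $q_s$. We average the identity

$$
\ln\frac{p_s}{p_*}=\ln\frac{q_s}{q_*}+\ln\frac{p_s}{q_s}-\ln\frac{p_*}{q_*} \tag{15}
$$

over the true joint distribution of stimulus and response. The first term on the right is

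$$
\ln\frac{q_s}{q_*}=m_*-m_s+\sum_i\ln\frac{r_s(x_i)}{r_*(x_i)}. \tag{16}
$$

Its average is $I_1$, by $\langle m_s\rangle=m_*$ and equation 4 with $\mathbf x=\emptyset$. Hence, exactly,

$$
I=I_1+\langle D(p_s)\rangle-D(p_*). \tag{17}
$$

Apply the lemma to each $p_s$ and to $p_*$. Up to $O(\lambda^3)$, the difference $I-I_1$ is half the integral over $x,y$ of

$$
\begin{aligned}
\langle\phi(\rho_s,R_s)\rangle-\phi(\rho_*,R_*)
&=\langle R_s\rangle-R_*+\Big\langle\rho_s\ln\frac{R_*(1+\gamma_s)}{\rho_*}\Big\rangle\\
&=R_*\nu+\rho_*\ln\frac1{1+\nu}+\Big\langle\rho_s\ln\frac{\langle R_{s'}\rangle(1+\gamma_s)}{\rho_*}\Big\rangle ,
\end{aligned} \tag{18}
$$

where we used $\langle R_s\rangle=R_*(1+\nu)$. The last term is the integrand of $I_{2c}$. Since $\rho_*=R_*(1+\nu)+\langle R_s\gamma_s\rangle$, the first two terms add up to the integrands of $I_{2a}$ and $I_{2b}$. This gives equation 10.

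It remains to check that the terms we separated are finite, even when rates vanish. The four densities in equation 15 are almost surely positive, because $p(\mathbf x)\le\rho(\mathbf x)\le r(x_i)$. The three terms on its right are integrable, because $|p\ln(p/q)|\le\phi(p,q)+p+q$ and

$$
\big\langle r_s\,|\ln(r_s/r_*)|\big\rangle\le\langle r_s|\ln r_s|\rangle+r_*|\ln r_*|\le1. \tag{19}
$$

In equation 18, let $w$ be either $\rho_*$ or $\langle R_s\rangle$. Then $w\le\langle\min(r_s(x),r_s(y))\rangle$, so both $R_*$ and $\langle R_s\rangle$ lie in $[w^2,1]$. Therefore $w|\ln(1+\nu)|\le2w\ln(1/w)\le1$. This makes $I_{2a}$ and $I_{2b}$ finite, and hence also $I_{2c}$. ∎

The signs of the components follow from equation 8. The integrand of $I_{2a}$ is $-\phi(\langle R_s\rangle,R_*)$, so $I_{2a}\le0$. The integrand of $I_{2c}$ is $\langle\phi(\rho_s,cR_s)\rangle$ with $c=\rho_*/\langle R_s\rangle$. Thus $I_{2c}\ge0$, and it vanishes when the noise correlation does not depend on the stimulus.

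## 5 Limitations

Panzeri and Schultz make four assumptions. We consider the part that each plays here.

**Assumption 1: few spikes in the window.** This becomes $\lambda\le1/2$. The error bound is uniform in the bin width and the stimulus distribution, and depends on the number of cells only through $\lambda$. It can be conservative, since $K$ is a worst case conditional rate.

**Assumption 2: conditional firing probabilities scale with $\Delta t$.** Panzeri and Schultz state this for one conditioning spike, and use it for arbitrary patterns in their equation A.1. Schultz and Panzeri (2001) assume it for arbitrary patterns explicitly. Condition 6 is that assumption with a common constant.

For finitely many stimuli, no bound on large patterns is needed. Appendix B shows that if condition 6 holds just for patterns $\mathbf x$ of at most two spikes, then equation 10 holds with error $O((1+H)\lambda^3)$, where $H$ is the stimulus entropy.

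Some control of triples is, however, necessary. Let three cells fire once each in $[0,1)$, at times $U,V,W$, with $U$ and $V$ independent and uniform. Under one of two equiprobable stimuli let $W=U+V \bmod 1$, and under the other let $W$ be uniform and independent of $(U,V)$. Rates and pair rates are bounded and are the same for both stimuli, so expressions 11–14 vanish. Yet for $T\le1/2$, with probability $T^2/4$ the window shows three spikes satisfying $W=U+V$, which identifies the stimulus. These perfectly locked triples, which have no density, carry $T^2/4$ bits at infinite precision.

**Assumption 3: the information is analytic in $T$.** This is not needed for the second order formula. The rates and correlations may be discontinuous, or vary on any timescale. We make no claim about convergence of the full Taylor series.

**Assumption 4: trials are statistically identical.** This is implicit in assigning one response distribution to each stimulus.

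## 6 Discussion

The Poisson comparison shortens the derivation in three ways. First, the rate term appears exactly in equation 17, so it generates no corrections that must be tracked. Second, the conditional and pooled responses enter through the same functional, so one estimate serves for both. Third, that functional is at most quadratic in the discrepancy between the true and Poisson densities. A one-line bound on the response probabilities (equation A.1) therefore replaces their second order calculation. The observation that patterns of $k$ spikes have probability of order $T^k$ is retained from the original argument.

Several ingredients have a history. The Poisson process maximises entropy at a given rate (McFadden, 1965), and $D(p)$ is the corresponding entropy deficit. Equation 17 is a point process analogue of the identity expressing synergy as conditional dependence minus unconditional dependence (Schneidman et al., 2003). The function $\phi$ is the Poisson loss of Atar and Weissman (2012).

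Exact decompositions of the information were given by Pola et al. (2003) and, using Poisson surrogates for spike counts, by Scaglione et al. (2008, 2010). Their terms depend on the full response distribution, so a further expansion is required to reach the short window formula. DeWeese (1996) used a cluster expansion for single cells, and Mahuas et al. (2023) expand in small correlations within a maximum entropy model. Gorle and Weissman (2026) obtain exact first and second derivatives of the information for conditionally Poisson observations, for which $\gamma_s=0$.

The closest earlier work is that of Schultz and Panzeri (2001). The leading term of our lemma appears there, in their equation 7, as a second order entropy, and they note that a difference of entropies gives the information. The same expression is the two-body entropy of liquid theory (Nettleton and Green, 1958), and it occurs in the perturbative analysis of Roudi et al. (2009). Schultz and Panzeri reach it by inserting the second order probabilities and expanding, under an analyticity assumption. Appendix A obtains it from elementary inequalities, together with its remainder.

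In summary, for short windows and bounded conditional rates, the second order information measures how much further spike pairs depart from Poisson statistics at fixed stimulus than they do when the stimuli are pooled.

## Appendix A

Here we prove the lemma. Recall that $K=1$ and $\lambda\le1/2$, and that the responses with $n$ spikes have total measure $\lambda^n/n!$.

The difference $\rho(\mathbf x)-p(\mathbf x)$ is the part of equation 3 with $\mathbf y\ne\emptyset$. By equation 4 with $h=1$, it is at most $\int dz\,\rho(\mathbf x,z)\le\lambda\rho(\mathbf x)$. Also $1-\lambda\le e^{-m}\le1$. We can therefore write

$$
p=u\rho,\qquad q=vR,\qquad u,v\in[1-\lambda,1]. \tag{A.1}
$$

Since $p$ and $q$ both integrate to one, $D(p)=\int\mathcal D\mathbf x\,\phi(p,q)$. We divide this integral according to the number of spikes.

**Two or more spikes.** Deleting spikes cannot decrease $\rho$, so $\rho(\mathbf x)\le r(x_i)\le1$ for each $i$. Thus both $\rho$ and $R$ lie in $[\rho^n,1]$, and

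$$
|\rho\ln(\rho/R)|\le n\rho\ln(1/\rho)\le n.
$$

It follows that $\phi(\rho,R)\le n+1$, and that

$$
\phi(p,q)-\phi(\rho,R)=(u-1)\rho\ln\frac\rho R+u\rho\ln\frac uv+(1-u)\rho-(1-v)R=O(n\lambda).
$$

The responses with $n=2$ therefore give the integral in equation 9, with error $O(\lambda^3)$. Those with $n\ge3$ give $\sum_{n\ge3}O(n)\,\lambda^n/n!=O(\lambda^3)$.

**One spike.** Here $\rho=R=r$, so $|p-q|\le\lambda r$ and $q\ge r/2$. Equation 8 gives $\phi(p,q)\le2\lambda^2$, and the contribution is at most $2\lambda^3$.

**No spikes.** The probabilities of exactly one spike under $p$ and $q$ differ by at most $\lambda^2$. Both densities are at most 1, so each gives probability $O(\lambda^2)$ to two or more spikes. Hence $p(\emptyset)-q(\emptyset)=O(\lambda^2)$. Since $q(\emptyset)\ge1/2$, equation 8 bounds the contribution by $O(\lambda^4)$. ∎

## Appendix B

Here we prove the extension stated in section 5. Let there be finitely many stimuli, with probabilities $P(s)$ and entropy $H$. Assume condition 6 only for patterns $\mathbf x$ of at most two spikes, again with $K=1$ and $\lambda\le1/2$.

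Let $p$ be any of $p_s,p_*,q_s,q_*$. For $h\ge0$, symmetry and the inequality $n/n!\le1/(n-3)!$ give

$$
\int_{n\ge3}\mathcal D\mathbf x\;p(\mathbf x)\sum_i h(x_i)\le\int dx\,dy\,dz\;\rho(x,y,z)\,h(x)\le\lambda^2\int dx\,r(x)h(x). \tag{B.1}
$$

Taking $h=1$ shows that three or more spikes have probability at most $\lambda^3$.

Now integrate equation 15 against the joint distribution of stimulus and response, restricted to $n\le2$.

- The left side gives $I+O(H\lambda^3)$. Indeed, the omitted integrand $\langle p_s\ln(p_s/p_*)\rangle=\langle\phi(p_s,p_*)\rangle$ is non-negative, and $p_s/p_*\le1/P(s)$.
- The first term on the right gives $I_1+O(\lambda^3)$. This follows from equation 16, the bound $|m_*-m_s|\le\lambda$, and equations 19 and B.1 with $h=|\ln(r_s/r_*)|$.
- In the other two terms, replacing $p\ln(p/q)$ by $\phi(p,q)$ changes the integral by at most $\lambda^3$, because $p$ and $q$ each have mass in $[1-\lambda^3,1]$ on $n\le2$.

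The estimates of Appendix A for $n=0,1,2$ use only the restricted form of condition 6 and a bound on the probability of $n\ge3$, which equation B.1 supplies. They turn the last two terms into half the integral of expression 18, with error $O(\lambda^3)$. Equation 10 follows, with error $O((1+H)\lambda^3)$. ∎
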